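# Finding generic constant-lift topics in 0–1 data from pairwise statistics alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider 0–1 data that is the logical *or* of $k$ independent topics, each of which has a constant lift between its attributes and is otherwise arbitrary. This covers noisy-or topics, topics of random intensity, and topics with partly exclusive attributes. We show that the frequencies of single attributes and of pairs identify almost every such model with $n\ge 2k+1$ attributes, and that this fails for $n\le 2k-1$. We also give a polynomial-time algorithm that recovers the model from these frequencies to any accuracy. It assumes that the attribute probabilities have undergone an inverse-polynomial random perturbation, that $n$ exceeds $k^3$ by a polylogarithmic factor, and that the topics satisfy a boundedness condition and have lifts bounded away from 1. It needs no core attributes, small topic probabilities or third-order statistics.

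## 1 Introduction

Documents, market baskets and medical records are often stored as 0–1 vectors, and it is natural to explain each vector as a union of topics. Seppänen, Bingham and Mannila [1] studied a generative model of this kind, usually called a noisy-or network. Their algorithm looks only at pairs of attributes, through the lift $P(A,B)/(P(A)P(B))$. It starts from *core* attributes, which belong to a single topic, and handles the others by a first-order approximation. They asked whether the model is identifiable, and suggested extending it to topics with partly exclusive attributes.

Without core attributes, pairs seem to carry too little information. To first order, the matrix of pairwise dependencies is a Gram matrix of rank $k$, and it does not change when the topics are rotated. Known algorithms remove this ambiguity either by assuming special structure or by using triples of attributes.

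In this paper we show that the terms discarded by the first-order approximation already remove the ambiguity, and that they can be used efficiently. We assume that the topics are independent, that each has a constant lift between its attributes, and that there is no background noise. Nothing is assumed about triples or larger sets. We prove two theorems.

- With $n\ge2k+1$ attributes, almost every model is determined by its pairwise statistics among all models with at most $k$ topics. With $n\le 2k-1$ this is false (Theorem 1).
- Suppose that the topics satisfy a boundedness condition and have lifts bounded away from 1, that the attribute probabilities are slightly perturbed at random, and that $n$ exceeds $k^3$ by a polylogarithmic factor. Then the model can be computed from its pairwise statistics in polynomial time, with an error that tends to zero with the error in the statistics (Theorem 2).

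The second theorem applies in particular to perturbed noisy-or models whose topic probabilities lie between an inverse polynomial and $0.99$. We know of no earlier algorithm with such a guarantee, even one that uses higher-order statistics.

We first review earlier work on noisy-or networks. Kearns and Mansour [2] treat bounded fan-in and identical topic probabilities. Halpern and Sontag [3] use triples of attributes when the graph is known, and Jernite, Halpern and Sontag [4] use quartets to find graphs of a special form.

The closest result is due to Arora, Ge, Ma and Risteski [5]. They take the same logarithmic statistic as we do, together with its third-order analogue, and regard the nonlinear terms as a systematic error. For independent, identically distributed weights of density $p$ and a small common topic probability $\rho$, they obtain a relative error $\tilde O(\rho\sqrt{pk})$, which does not vanish as the sample grows. Our perturbation model includes their random model when the nonzero weights have a density bounded below on an interval starting at 0. It does not include all of their weight distributions.

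In linear topic models, pairwise statistics suffice under structural conditions, such as anchor words [6], sparsity with expansion [7], or sufficiently scattered topics [8]. Chen, Song, Tao and Zhang [9] recover a random sparse 0–1 matrix from its Boolean Gram matrix. All of these results rely on zeros or near-zeros in the topics. Ours apply also when every topic generates every attribute.

We borrow several ideas. Random perturbation of the parameters is the smoothed analysis used for tensors in [10]. Finding a hidden basis from the linear relations among its products appears in [11, 12], and finding tangent spaces from vanishing polynomials appears in [13]. We also use skeleton approximation of matrices [14], and vertex-addition arguments from rigidity theory [15].

Section 2 defines the model and states the identifiability theorem. Section 3 expresses the lifts in terms of the parameters and describes the algorithm, which is analyzed in Section 4. We conclude in Section 5.

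## 2 Topic Models

Let $U$ be a set of $n$ attributes. A data vector is $\boldsymbol x=\bigvee_{i=1}^k\boldsymbol x_i$, where the *topics* $\boldsymbol x_1,\dots,\boldsymbol x_k\in\{0,1\}^U$ are independent random vectors. We speak of a *constant-lift model* if there are numbers $m_{iA}\in[0,1)$ and $\ell_i\ge0$ such that
$$P(x_{iA}=1)=m_{iA},\qquad P(x_{iA}=x_{iB}=1)=\ell_i\,m_{iA}m_{iB}\quad(A\ne B).$$
These $k(n+1)$ numbers are the *parameters*. The *pairwise statistics* are the probabilities $P(A)$ and $P(A,B)$ that one or two given attributes are present in $\boldsymbol x$. Here are three examples.

- *Noisy-or topics* [1]. Topic $i$ is active with probability $s_i$, and then generates each attribute $A$ independently with probability $Q_{iA}$. Here $m_{iA}=s_iQ_{iA}$ and $\ell_i=1/s_i$.
- *Topics of random intensity.* The topic draws $h_i\in[0,1]$ from an arbitrary distribution, and generates each $A$ independently with probability $h_iQ_{iA}$. Here $\ell_i=\mathbb E h_i^2/(\mathbb E h_i)^2$.
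- *Partly exclusive topics.* Let $\sum_AQ_{iA}\le1$. With probability $\alpha_i$ an active topic generates at most one attribute, choosing $A$ with probability $Q_{iA}$. Otherwise it acts as a noisy-or topic. Here $\ell_i=(1-\alpha_i)/s_i$, which may be less than 1.

Different kinds of topics may occur in the same model. If a topic has full support, any sufficiently small change in its moments of order three and higher gives another topic with the same parameters. Methods that rely on a formula for those moments therefore do not apply to this class.

Our first result locates, up to the single case $n=2k$, the number of attributes at which pairs begin to suffice. Its proof is in the Appendix.

**Theorem 1.** *Let $n\ge2k+1$, and consider a constant-lift model whose parameters are algebraically independent over $\mathbb Q$. (This excludes only a null set of parameters.) Every constant-lift model with at most $k$ topics and the same pairwise statistics has the same parameters, up to the order of the topics.*

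*If $n\le2k-1$, almost every noisy-or model lies on a curve of noisy-or models with the same pairwise statistics.*

Can genericity be replaced by a bound on the overlap of the topics? In [1], a noisy-or model has *$\theta$-bounded conspiracy* if each attribute $A$ has a primary topic $i$ with $\sum_{j\ne i}Q_{jA}\le\theta Q_{iA}$. For pairwise statistics, no such bound is enough.

**Proposition 1.** *Let $k\ge2$, $n\ge k$ and $\theta>0$. There are two different noisy-or models with the same pairwise statistics, $\theta$-bounded conspiracy, arbitrarily small $s_i$, and at least $\lfloor n/k\rfloor$ primary attributes in each topic.*

*Proof.* Split $U$ into $k$ nearly equal classes, and give the attributes of a class identical columns of $Q$. Let the $s_i$ be small, and let the resulting $k\times k$ matrix be positive and close to $\frac12I$. These models form an open set of dimension $k^2+k$, and no two of them differ by a reordering of the topics. There are at most $k+k(k+1)/2<k^2+k$ distinct statistics, and a continuous map from an open set into a space of lower dimension is not injective. ∎

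## 3 Using the Lift Statistic

It is convenient to take lifts of absences. Add a dummy attribute $*$, let $U^*=U\cup\{*\}$, and define the symmetric array
$$M_{AB}=\log\frac{P(\neg A,\neg B)}{P(\neg A)P(\neg B)},\qquad M_{A*}=-\log P(\neg A)\qquad(A\ne B\text{ in }U).$$
It is a function of the pairwise statistics. For $\ell_i\ne1$, put
$$\chi_i=\operatorname{sign}(\ell_i-1),\qquad u_{iA}=\sqrt{|\ell_i-1|}\,\frac{m_{iA}}{1-m_{iA}},\qquad u_{i*}=\frac{\chi_i}{\sqrt{|\ell_i-1|}}.$$

**Proposition 2.** *If no $\ell_i$ equals 1 and the logarithms are finite, then for distinct $A,B\in U^*$,*
$$M_{AB}=\sum_{i=1}^k\log(1+\chi_iu_{iA}u_{iB}).\tag{1}$$

*Proof.* As in [16], probabilities of absence factor over the topics. Topic $i$ contributes $1-m_{iA}$ to $P(\neg A)$, and $(1-m_{iA})(1-m_{iB})+(\ell_i-1)m_{iA}m_{iB}$ to $P(\neg A,\neg B)$. Also $1+\chi_iu_{iA}u_{i*}=1/(1-m_{iA})$. ∎

We use (1) to define the unobserved entries $M_{AA}$, $A\in U$, as well. The parameters are recovered from $\chi$ and $u$ by
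$$\ell_i=1+\chi_i/u_{i*}^2,\qquad m_{iA}/(1-m_{iA})=\chi_iu_{i*}u_{iA}.\tag{2}$$

Fix $\gamma\in(0,\frac12]$. Let $I_i=[0,1/\gamma]$ if $\ell_i>1$, and $I_i=[0,1-\gamma]$ if $\ell_i<1$. A topic is *$\gamma$-regular* if $|\ell_i-1|\ge\gamma$ and $u_{iA}\in I_i$ for all $A\in U$. Every noisy-or topic with $0<s_i\le1-\gamma$ is $\gamma$-regular. So is every topic with $\ell_i\le1-\gamma$ and all $m_{iA}\le\frac13$.

A random model is *$(\sigma,p)$-smoothed* if the $\ell_i$ are fixed, the $m_{iA}$ are independent, and each $m_{iA}$ takes its values in some interval of length at least $\sigma$, on which its law dominates $p$ times the uniform law. The intervals are arbitrary and unknown. Regularity is required throughout them.

The case $p=1$ is the usual perturbation of a worst-case model. For $p<1$, an entry may stay at its original value, for instance at zero, with probability $1-p$.

**Theorem 2.** *For each $\gamma$ there are a constant $C$ and a randomized algorithm with the following property. Consider a $\gamma$-regular, $(\sigma,p)$-smoothed constant-lift model. Let $N=n/\sigma$ and $0<\delta\le\frac12$, and assume that*
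$$n\ge C\,(k/p)^3\log^9\!N\,\log(1/\delta).$$
*With probability at least $1-\delta$ over the model and the algorithm's random choices, the following holds for all $\varepsilon\in(0,1)$. Given $k,\sigma,p,\varepsilon$ and any estimate $\hat M$ of the off-diagonal entries of $M$ with errors at most $\varepsilon N^{-C}$, the algorithm returns all $\ell_i$ and $m_{iA}$ to within $\varepsilon$, up to the order of the topics. It uses at most $N^C\log(2/\varepsilon)$ arithmetic operations.*

The multiplicative Chernoff bound gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\beta=\min_{A\ne B}P(\neg A,\neg B)$. Then $N^{C'}\beta^{-1}\varepsilon^{-2}\log(1/\delta)$ data vectors suffice to reach accuracy $\varepsilon$ with probability $1-2\delta$, where $C'$ depends only on $\gamma$.*

The idea of the algorithm is as follows. View an attribute as a point $u_A=(u_{1A},\dots,u_{kA})$. Each column of $M$ is then a sum of $k$ functions of one coordinate each. Choose a pivot attribute $o$ and subtract its row from the other rows, so that all these functions vanish at $u_o$.

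Products of two columns vanish at $u_o$ to second order. We show that their span approximately contains the whole nonlinear part of every column. Regressing on the products therefore leaves only the $k$ linear terms. A second regression separates these terms from each other, because a product of functions of two different coordinates is not a sum of univariate functions.

We use constants $C_1,\dots,C_4$ that depend only on $\gamma$, and set
$$\mu=N^{-C_1},\quad\lambda=\mu^3,\quad\nu=\lambda^2,\quad L=\lceil C_2\log N\rceil,\quad q=kL^3/p.$$
For a matrix $H$, let $\Pi_H=\lambda^2(HH^T+\lambda^2I)^{-1}$. Thus $\Pi_Hv$ is the residual in a ridge regression of $v$ on the columns of $H$. The singular value decomposition shows that
$$\|\Pi_H\|\le1,\qquad\|\Pi_HH\|\le\lambda,\qquad v-\Pi_Hv=H\alpha\ \text{ for some }\|\alpha\|\le\|v\|/\lambda.\tag{3}$$

Form as many disjoint *groups* of $\lceil C_3q^2\rceil+2\lceil C_4q^3\rceil$ attributes as possible. Steps 1–4 are run once for each group, and each run estimates the whole model. A run in which a step is undefined is discarded.

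1. **Center the rows.** Split the group uniformly at random into sets $R,S_1,S_2$ of sizes $\lceil C_3q^2\rceil$, $\lceil C_4q^3\rceil$, $\lceil C_4q^3\rceil$, and pick a random pivot $o\in R$. Let $K=\hat M_{S_1,S_2}$, and let $K^\dagger$ be its pseudoinverse after singular values below $\nu$ are set to zero. For $A\in R$, put $\hat M_{AA}=\hat M_{A,S_2}K^\dagger\hat M_{S_1,A}$. Let $\hat D_{AB}=\hat M_{AB}-\hat M_{oB}$ for $A\in R$, $B\in U^*$.

2. **Remove the nonlinear part.** Let the columns of $\Phi$ be the entrywise products of all ordered pairs of columns of $\hat D$. Let $W_0$ consist of the top $k$ left singular vectors of $\Pi_\Phi\hat D$, and let $W=W_0^T\Pi_\Phi$. With subscripts denoting columns, put
$$z_B=W\hat D_B\in\mathbb R^k,\qquad\bar z_A=z_A-z_o,\qquad\Gamma=\sum_{A\in R}W_A\bar z_A^T.$$

3. **Separate the topics.** Draw a standard Gaussian $g\in\mathbb R^R$, and put $z_+=\sum_{A\in R}z_A$ and $z_g=\sum_{A\in R}g_Az_A$. Find the symmetric $k\times k$ matrix $X$ that minimizes
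$$\big\|\Pi_{\hat D}\,(\bar z_A^TX\bar z_A)_{A\in R}\big\|^2+\|Xz_+-\Gamma^{-1}z_g\|^2.$$

4. **Read off the parameters.** Each eigenvector $f$ of $X\Gamma$ gives one topic. Put $\chi=\operatorname{sign}(f^T\Gamma f)$ and $w_B=f^Tz_B/|f^T\Gamma f|^{1/2}$, choosing the sign of $f$ so that $\sum_{A\in R}w_A>0$. Output $\chi$ and
$$\hat u_B=\frac{w_B}{1+\chi w_o^2-\chi w_ow_B}\qquad(B\in U^*).$$

5. **Select and refine.** The distance between two outputs is their Euclidean distance under the best sign-preserving matching of topics. Choose the output $u^{(0)}$ for which the ball containing more than half of the outputs is smallest. With its signs, let $\Psi(u)$ be the right side of (1), over all distinct pairs. Let $J^+$ be the pseudoinverse of the Jacobian of $\Psi$ at $u^{(0)}$. Iterate
$$u^{(t+1)}=u^{(t)}+J^+(\hat M-\Psi(u^{(t)}))$$
for $O(\log(N/\varepsilon))$ rounds, and apply (2).

## 4 Analysis of the Algorithm

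Below, $c$ and $C$ are positive constants that depend only on $\gamma$. We write $a\lesssim b$ for $a\le N^Cb$, and $O^*(b)$ for a number, vector or matrix of norm $\lesssim b$. These constants do not depend on $C_1$ or $C_2$, because we only use that $k,L,1/p$ and the group size are at most $n$. We can thus take $C_1$ large enough to absorb them. The constant in Theorem 2 is chosen last. In particular, the input errors are at most $\nu^2$.

### 4.1 Extrapolating Between Attributes

Regularity bounds the odds $m_{iA}/(1-m_{iA})$ by $\gamma^{-3/2}$, so the derivative of $m_{iA}\mapsto u_{iA}$ varies by at most a constant factor. Hence $u_{iA}$ ranges over an interval $J_{iA}\subseteq I_i$ of length at least $\sqrt\gamma\,\sigma$, and its law dominates $cp$ times the uniform law there. Also $\gamma\sigma\le|u_{i*}|\le\gamma^{-1/2}$. Let $\mathrm{Box}(A)=\prod_iJ_{iA}$.

Let $\Omega_i$ be the complex $\gamma/4$-neighborhood of $I_i$. A real function of the $i$th coordinate is *tame* if it extends analytically to $\Omega_i$ and is bounded there by a constant depending only on $\gamma$. For $y\in I_i\cup\{u_{i*}\}$ we have $\operatorname{Re}(1+\chi_ixy)\ge\gamma$ on $\Omega_i$. Thus $\log(1+\chi_ixy)$ and $1/(1+\chi_ixy)$ are tame functions of $x$.

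A function on $\prod_iI_i$ has *order $r$* and *size $\Lambda$* if it is a linear combination of products of at most $r$ tame functions, with coefficients of total absolute value at most $\Lambda$. We need only $r=1,2$.

Let $\mathcal P_r$ be the space of polynomials of degree at most $L$ in each variable whose monomials involve at most $r$ variables. Its dimension is at most $3(kL)^r$. By Bernstein's theorem [17], polynomials of degree $L$ approximate a tame function and its first two derivatives on $I_i$ within $C\tau$, where $\tau=e^{-cL}$. So a function of order $r$ and size $\Lambda$ is within $C\tau\Lambda$ of a member of $\mathcal P_r$, together with its first and second derivatives. We choose $C_2$ so that $\tau\le\nu^2$.

Write $\|F\|_2$ for the $L^2$ norm under the law of $u_A$. A set $S\subseteq U\setminus\{A\}$ *$r$-covers* $A$ if
$$\|F\|_2^2\le4\sum_{B\in S}F(u_B)^2\qquad\text{for all }F\in\mathcal P_r.$$
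This depends on the law of $u_A$, but not on its realized value.

**Lemma 1.** *Choose $A$ and a set $S\not\ni A$ of given size uniformly at random from a fixed set of attributes. Then $S$ fails to $r$-cover $A$ with probability at most $Cq^r/|S|$.*

*Proof.* For $F\in\mathcal P_r$, let $F=\sum_{|T|\le r}F_T$ be its orthogonal (Hoeffding) decomposition under the law of $u_A$. Here $F_T$ depends on the coordinates in $T$ and has mean zero in each of them. Expansion in Legendre polynomials bounds a polynomial of degree $L$ on an interval by $L+1$ times its root mean square. Therefore
$$\sup_{\mathrm{Box}(A)}|F_T|\le C(L^2/p)^{|T|/2}\|F_T\|_2.\tag{4}$$

For martingale differences $d_j$, Burkholder's inequality [18] gives $\|\sum d_j\|_4^2\le C\sum\|d_j\|_4^2$. Apply it to $d_j=F_{\{j\}}+\sum_{i<j}F_{\{i,j\}}$, and then to the inner sums. Together with (4), this gives
$$\|F\|_4^2\le C\sum_T\|F_T\|_4^2\le C(L^2/p)^{r/2}\|F\|_2^2.$$
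By the Paley–Zygmund inequality, $F(u_A)^2\ge\|F\|_2^2/4$ with probability at least $c(p/L^2)^r$.

Call a member $B$ of $S\cup\{A\}$ *heavy* if, for some $F\in\mathcal P_r$, $F(u_B)^2$ exceeds the sum of $F^2$ over the other members. Consider the orthogonal projection onto the space of evaluation vectors of $\mathcal P_r$ on $S\cup\{A\}$. Its diagonal entry at a heavy member exceeds $\frac12$, and its trace is at most $\dim\mathcal P_r$. Given the model and the set $S\cup\{A\}$, the member $A$ is uniform. So $A$ is heavy with probability at most $6(kL)^r/|S|$.

Now condition on $A$, $S$ and $(u_B)_{B\in S}$. If covering fails for some $F$, the Paley–Zygmund bound shows that $A$ is heavy with conditional probability at least $c(p/L^2)^r$. Comparing the two bounds proves the lemma. ∎

**Lemma 2.** *Suppose that $S$ $r$-covers $A$. Let $v\in\mathrm{Box}(A)$, and let $\partial$ be a partial derivative of order 0, 1 or 2. There is $\omega\in\mathbb R^S$ with $\|\omega\|\lesssim1$ such that every $F$ of order $r$ and size $\Lambda$ satisfies*
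$$\partial F(v)=\sum_{B\in S}\omega_BF(u_B)+O^*(\tau\Lambda).$$
*In particular, $|\partial F(v)|\lesssim\max_{B\in S}|F(u_B)|+\tau\Lambda$.*

*Proof.* By Markov's inequality [17], differentiation on an interval $J$ multiplies the supremum of a polynomial of degree $L$ by at most $2L^2/|J|$. With (4) and covering, this gives $|\partial F(v)|\lesssim\|F\|_2\le2\|(F(u_B))_{B\in S}\|$ for $F\in\mathcal P_r$. So $\partial F(v)$ is a linear functional of the evaluation vector, of norm $\lesssim1$. Let $\omega$ represent it. For general $F$, use the polynomial approximation. ∎

The next lemma will show that the columns of $M$ approximately span all tame functions. It places no condition on the set $E$, which may consist of very tight clusters. This is why a perturbation of inverse-polynomial size is enough.

**Lemma 3.** *Let $E\subset I_i$ be finite, and let $\rho:E\to\mathbb R$ satisfy $\sum|\rho(x)|\le1$. Put*
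$$G(y)=\sum_{x\in E}\frac{\rho(x)}{1+\chi_ixy}.$$
*If $|G|\le\eta$ on $E$, then $|\sum_x\rho(x)\varphi(x)|\le C\eta^c$ for every tame $\varphi$.*

*Proof.* Write $\chi=\chi_i$. We may assume that $\eta$ is small. Start with $\pi_0=1$, let $y_t\in E$ maximize $|\pi_t|$, and put
$$\pi_{t+1}(x)=\pi_t(x)\frac{x-y_t}{1+\chi xy_t},\qquad K_t(x,y)=(-\chi)^t\frac{\pi_t(x)\pi_t(y)}{1+\chi xy}.$$
The identity $(1+\chi xa)(1+\chi ay)-(1+\chi a^2)(1+\chi xy)=-\chi(x-a)(y-a)$ shows that this is Gaussian elimination:
$$K_{t+1}(x,y)=K_t(x,y)-K_t(x,y_t)K_t(y_t,y)/K_t(y_t,y_t).$$

Fix $\theta\in(0,\frac12]$, and let $T$ be the first index with $|\pi_T|\le\theta$ on $E$. The determinant of $(K_0(y_s,y_t))_{s,t<T}$ is the product of the pivots, so its absolute value is at least $(c\theta^2)^T$. Polynomial approximation in $x$ shows that the $j$th singular value of this matrix is at most $CTe^{-cj}$. So the determinant is at most $(CT)^Te^{-cT^2/2}$ in absolute value. It follows that $T\le C\log(1/\theta)$.

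Let $G_t(y)=\sum_x\rho(x)K_t(x,y)$. Then $G_0=G$ and
$$G_{t+1}(y)=G_t(y)-G_t(y_t)\,\frac{\pi_t(y)}{\pi_t(y_t)}\,\frac{1+\chi y_t^2}{1+\chi y_ty}.$$
By the choice of $y_t$, we have $|G_t|\le C^t\eta$ on $E$ for $t\le T$.

At $y=\sqrt{-1}$, every factor $(y-y_t)/(1+\chi yy_t)$ has modulus 1. Since $T\le C\log(1/\theta)$, there is a disc around this point, of radius depending only on $\gamma$, on which $|\pi_t(y)|\le\theta^{-1/2}$ for all $t\le T$ and $|1+\chi xy|\ge\frac12$ for all $x\in I_i$. On this disc,
$$|G|\le|G_T|+\sum_{t<T}C^{t+1}\eta\,\theta^{-3/2}\le2\theta^{1/2}+\eta\,\theta^{-C}.$$
Taking $\theta$ to be a small power of $\eta$ gives $|G|\le C\eta^c$ there.

Consequently $\sum_x\rho(x)/(z-x)=G(-\chi/z)/z$ is at most $C\eta^c$ in modulus on a fixed disc around $\chi\sqrt{-1}$. This function is analytic and bounded by $C$ at distance more than $\gamma/16$ from $I_i$. By the two-constants theorem [19], a function that is analytic and bounded by 1 in a domain, and by $\eta'$ on a disc in it, is bounded by a fixed positive power of $\eta'$ on any given compact subset. We thus get a bound $C\eta^c$, with a smaller $c$, on the contour at distance $\gamma/8$ from $I_i$. Integrating against $\varphi$ along this contour and using Cauchy's formula proves the lemma. ∎

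### 4.2 The Output of One Group

Call a group *covered* if

- each of $R\setminus\{o\}$, $S_1$ and $S_2$ 2-covers $o$, and
- each of $S_1$ and $S_2$ 1-covers every $A\in R$.

By Lemma 1 and a union bound, suitable $C_3$ and $C_4$ make this happen with probability at least $0.95$. We fix a covered group, and let $\kappa=\mu^c$, where $c\le1$ is the exponent in Lemma 3.

Write $a_i=u_{io}$, and let $D_{AB}=M_{AB}-M_{oB}$. Then $D_{AB}=d_B(u_A)$, where
$$d_B(u)=\sum_i\big[\log(1+\chi_iu_iu_{iB})-\log(1+\chi_ia_iu_{iB})\big].$$
This function has order 1 and vanishes at $u_o$.

**Lemma 4.** $\hat D=D+O^*(\nu)$.

*Proof.* Only the entries $\hat M_{AA}$ need checking. The right side of (1) has order 1 in either argument. Let $\omega_1,\omega_2$ be the weights on $S_1,S_2$ that Lemma 2 gives for the value at $u_A$. Up to $O^*(\nu^2)$,
$$\hat M_{A,S_2}=\omega_1^TK,\qquad\hat M_{S_1,A}=K\omega_2,\qquad M_{AA}=\omega_1^TK\omega_2.$$
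The claim follows because $\|K^\dagger\|\le1/\nu$, $\|KK^\dagger K-K\|\le\nu$, and $KK^\dagger$ and $K^\dagger K$ are orthogonal projections. ∎

For a tame function $\varphi$ of the $i$th coordinate, let $[\varphi]=(\varphi(u_{iA})-\varphi(a_i))_{A\in R}$.

**Lemma 5.** *For every tame $\varphi$, we have $[\varphi]=D\alpha+O^*(\kappa)$ for some $\|\alpha\|\lesssim1/\mu$.*

*Proof.* Let $e$ be the projection of $[\varphi]$ onto the eigenspaces of $DD^T$ with eigenvalues at most $\mu^2$. Then $[\varphi]-e=D\alpha$ with $\|\alpha\|\lesssim1/\mu$. If $e\ne0$, put $\rho=e/\|e\|$. We have $\|\rho^TD\|\le\mu$ and $\rho^T[\varphi]=\|e\|$.

Both $D$ and $[\varphi]$ vanish in row $o$, so we may change $\rho_o$ to make $\sum_A\rho_A=0$. The function
$$F(v)=\sum_{A\in R}\rho_A\sum_j\log(1+\chi_ju_{jA}v_j)$$
has order 1 and size $\lesssim1$. For $B\in S_1$ we have $|F(u_B)|=|(\rho^TD)_B|\le\mu$. Since $S_1$ covers each $A'\in R$, Lemma 2 gives $\partial_iF(u_{A'})=O^*(\mu)$. As $\sum_A\rho_A=0$,
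$$\sum_{A\in R}\frac{\rho_A}{1+\chi_iu_{iA}u_{iA'}}=-u_{iA'}\,\partial_iF(u_{A'})=O^*(\mu)\qquad(A'\in R).$$
After rescaling $\rho$, Lemma 3 with $E=\{u_{iA}:A\in R\}$ gives $\|e\|=\sum_A\rho_A\varphi(u_{iA})\lesssim\kappa$. ∎

Let $V$ be the matrix with columns $V_i=(u_{iA}-a_i)_{A\in R}$. The next lemma says that the first regression acts as differentiation at the pivot.

**Lemma 6.** *For a tame function $\varphi$ of the $i$th coordinate,*
$$\Pi_\Phi[\varphi]=\varphi'(a_i)\,\Pi_\Phi V_i+O^*(\kappa).$$
*Moreover, $\|\Pi_\Phi V\xi\|\gtrsim\|\xi\|$ for all $\xi\in\mathbb R^k$.*

*Proof.* Write $\varphi(x)-\varphi(a_i)=\varphi'(a_i)(x-a_i)+(x-a_i)h(x)$, where $h$ is tame and $h(a_i)=0$. Apply Lemma 5 to $V_i$ and to $[h]$. By Lemma 4, their entrywise product is $\Phi\alpha+O^*(\kappa+\nu/\mu^2)$ with $\|\alpha\|\lesssim\mu^{-2}$. By (3), its image under $\Pi_\Phi$ is $O^*(\kappa+\lambda/\mu^2)=O^*(\kappa)$. This proves the first claim.

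Let $\|\xi\|=1$. By (3), $V\xi-\Pi_\Phi V\xi=\Phi\alpha$ with $\|\alpha\|\lesssim1/\lambda$. The function
$$F(u)=\sum_i\xi_i(u_i-a_i)-\sum_{B,B'}\alpha_{BB'}\,d_B(u)d_{B'}(u)$$
has order 2 and size $\lesssim1/\lambda$. Its gradient at $u_o$ is $\xi$, and its values on $R$ are $\Pi_\Phi V\xi+O^*(\nu/\lambda)$. Lemma 2 gives $1\lesssim\|\Pi_\Phi V\xi\|+\lambda$. The term $\lambda$ is negligible when $C_1$ is large. ∎

We can now describe the result of Step 2. Put
$$y_{iB}=\frac{\chi_iu_{iB}}{1+\chi_ia_iu_{iB}},\qquad\Xi=\operatorname{diag}\frac{\chi_i}{(1+\chi_ia_i^2)^2},\qquad\Theta=WV.$$
Let $Y$ be the matrix with columns $y_B$, $B\in U^*$. Define $\bar y_A$, $y_+$ and $y_g$ from these columns in the same way as for $z$. Let $\varphi_i(x)=\chi_ix/(1+\chi_ia_ix)$. Then $[\varphi_i]=(\bar y_{iA})_{A\in R}$ and $\varphi_i'(a_i)=\Xi_{ii}$.

Lemma 6, applied to the summands of $d_B$ and to the $\varphi_i$, gives
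$$\Pi_\Phi\hat D=\Pi_\Phi VY+O^*(\kappa),\qquad\Pi_\Phi[\varphi_i]=\Xi_{ii}\Pi_\Phi V_i+O^*(\kappa).\tag{5}$$
By the second equation, the matrix $(\bar y_A)_{A\in R}$ has $k$th singular value $\gtrsim1$. The same then holds for $(y_A)_{A\in R}$ and for $Y$. By the first equation, it also holds for $\Pi_\Phi\hat D$, and hence for $W\hat D=\Theta Y+O^*(\kappa)$. We conclude that
$$\|\Theta\|,\ \|\Theta^{-1}\|\lesssim1,\qquad z_B=\Theta y_B+O^*(\kappa),\qquad\Gamma=\Theta\Xi\Theta^T+O^*(\kappa).\tag{6}$$

For each $i$, the nonzero numbers $y_{iA}$, $A\in R$, have the same sign. So $|y_{i+}|\gtrsim1$. For $i\ne j$, the difference $y_{ig}/y_{i+}-y_{jg}/y_{j+}$ is a centered Gaussian with standard deviation $\gtrsim1$, by the singular value bound.

Call the covered group *good* if $\|g\|\le N$ and each of these differences is at least $1/(100k^2)$ times its standard deviation in absolute value. A group is good with probability at least $0.9$. This event depends only on the group's own attributes and random choices, and not on $\hat M$.

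**Lemma 7.** *For a good group, Step 4 returns the signs $\chi_i$ exactly and $u$ with error $O^*(\kappa)$, up to the order of the topics.*

*Proof.* Write $X^\circ=\Theta^TX\Theta$, and let $\odot$ denote the entrywise product. By (6),
$$(\bar z_A^TX\bar z_A)_{A\in R}=\sum_{i,j}X^\circ_{ij}\,[\varphi_i]\odot[\varphi_j]+O^*(\kappa\|X\|).$$
The vector $[\varphi_i]\odot[\varphi_i]$ comes from a single tame function. By Lemmas 4 and 5 and by (3), its image under $\Pi_{\hat D}$ is $O^*(\kappa)$. Thus Step 3 is least squares for an $O^*(\kappa)$ perturbation of the linear system
$$\Pi_{\hat D}\sum_{i\ne j}X^\circ_{ij}\,[\varphi_i]\odot[\varphi_j]=0,\qquad\Theta^{-T}X^\circ y_+=\Theta^{-T}\Xi^{-1}y_g.\tag{7}$$

We show that this system is well conditioned. Suppose that $\max_{i\ne j}|X^\circ_{ij}|=1$, and let $v$ be the sum in (7). By (3), $v-\Pi_{\hat D}v=\hat D\alpha$ with $\|\alpha\|\lesssim1/\lambda$. The function
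$$F(u)=\sum_{i\ne j}X^\circ_{ij}(\varphi_i(u_i)-\varphi_i(a_i))(\varphi_j(u_j)-\varphi_j(a_j))-\sum_B\alpha_Bd_B(u)$$
has order 2 and size $\lesssim1/\lambda$, and equals $\Pi_{\hat D}v+O^*(\lambda)$ on $R$. The $d_B$ have no mixed derivatives, so $\partial_i\partial_jF(u_o)=2X^\circ_{ij}\Xi_{ii}\Xi_{jj}$ for $i\ne j$. Lemma 2 gives $\|\Pi_{\hat D}v\|\gtrsim1$.

So the first equation in (7) controls the off-diagonal part of $X^\circ$. The second then controls the diagonal, since $|y_{i+}|\gtrsim1$. The system therefore has least singular value $\gtrsim1$. It has the exact solution $X^\circ=\Xi^{-1}\operatorname{diag}(y_{ig}/y_{i+})$, and hence the computed matrix satisfies
$$X\Gamma=\Theta^{-T}\operatorname{diag}(y_{ig}/y_{i+})\,\Theta^T+O^*(\kappa).$$

The eigenvalues of the main term are real and $\gtrsim1$ apart, and $\Theta$ has condition number $\lesssim1$. By the perturbation bound for simple eigenvectors [20], the eigenvectors of $X\Gamma$ are real and, suitably scaled, lie within $O^*(\kappa)$ of the columns of $\Theta^{-T}$. For the $i$th column $f$, (6) gives $f^Tz_B=y_{iB}+O^*(\kappa)$ and $f^T\Gamma f=\Xi_{ii}+O^*(\kappa)$.

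Step 4 therefore finds $\chi_i$, and
$$w_B=\frac{(1+\chi_ia_i^2)\,u_{iB}}{1+\chi_ia_iu_{iB}}+O^*(\kappa).$$
In particular $w_o=a_i+O^*(\kappa)$. Up to $O^*(\kappa)$, the denominator in Step 4 is $(1+\chi_ia_i^2)/(1+\chi_ia_iu_{iB})\ge c$, and the quotient is $u_{iB}$. ∎

### 4.3 Refinement

So far the error is a fixed inverse polynomial. To make it arbitrarily small without more attributes, we need the following bound.

**Lemma 8.** *If some group is covered, the Jacobian of $\Psi$ at the true $u$ has least singular value $\gtrsim1$.*

*Proof.* Let $\dot u$ be a unit vector. Its image under the Jacobian is
$$\dot M_{AB}=\sum_j\chi_j\frac{\dot u_{jA}u_{jB}+u_{jA}\dot u_{jB}}{1+\chi_ju_{jA}u_{jB}}.$$
Let $\zeta=\max|\dot M_{AB}|+\tau$. It suffices to show that $\dot u=O^*(\zeta)$. Write $S_0=R\setminus\{o\}$, so that the disjoint sets $S_0,S_1,S_2$ all 2-cover $o$.

First we express $\dot u$ as a function of $u$. Fix $i$ and an endpoint $b$ of $J_{io}$. Take the weights $\omega$ on $S_2$ that Lemma 2 gives for $\partial_i$ at a point of $\mathrm{Box}(o)$ with $i$th coordinate $b$. For $A\in S_0\cup S_1$, consider $\sum_B\omega_B\dot M_{AB}=O^*(\zeta)$. The terms containing $\dot u_{jA}$ contribute $\chi_i\dot u_{iA}/(1+\chi_ibu_{iA})^2+O^*(\tau)$. The other terms form a function of $u_A$ of order 1. Hence
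$$\dot u_{iA}=\Delta_i(u_A)+O^*(\zeta),\qquad\Delta_i(u)=(1+\chi_ibu_i)^2F(u),\tag{8}$$
where $F$ has order 1 and size $\lesssim1$.

The other endpoint $\tilde b$ gives a second representation, with a function $\tilde F$. The difference of the two has order 2 and is $O^*(\zeta)$ on $S_1$. By Lemma 2, for $j\ne i$,
$$(1+\chi_ibu_i)^2\,\partial_jF-(1+\chi_i\tilde bu_i)^2\,\partial_j\tilde F=O^*(\zeta)\quad\text{on }\mathrm{Box}(o).$$
The two derivatives depend only on $u_j$. The ratio of their coefficients changes by at least $c|J_{io}|^2$ as $u_i$ runs over $J_{io}$. So $\partial_jF=O^*(\zeta)$, and on $\mathrm{Box}(o)$ we have $\Delta_i(u)=f_i(u_i)+O^*(\zeta)$ for a univariate function $f_i$.

Next we show that $f_i$ is small. The function
$$\mathcal E(u,u')=\sum_i\chi_i\frac{\Delta_i(u)u_i'+u_i\Delta_i(u')}{1+\chi_iu_iu_i'}$$
has order 2 and size $\lesssim1$ in either argument. By (8), it is $O^*(\zeta)$ on $S_0\times S_1$. Two applications of Lemma 2 show that it is $O^*(\zeta)$ on $\mathrm{Box}(o)\times\mathrm{Box}(o)$. Freezing all coordinates except the $i$th gives, for some constant $t$,
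$$f_i(x)x'+xf_i(x')=t(\chi_i+xx')+O^*(\zeta)\qquad(x,x'\in J_{io}).\tag{9}$$

Let $x_0<x_1$ be the endpoints of $J_{io}$. Combine (9) at $(x_0,x_0)$, $(x_1,x_1)$ and $(x_0,x_1)$, with coefficients $x_1^2$, $x_0^2$ and $-2x_0x_1$. The left sides cancel, leaving $t(x_1-x_0)^2=O^*(\zeta)$. Thus $t=O^*(\zeta)$. Since $x_1\gtrsim1$, equation (9) at $(x_1,x_1)$ and then at $(x,x_1)$ gives $f_i=O^*(\zeta)$ on $J_{io}$. So every $\Delta_i$ is $O^*(\zeta)$ on $\mathrm{Box}(o)$.

Finally, let $B\in U^*$. It lies outside at least one of $S_0$ and $S_1$. On that set, the function
$$\sum_i\chi_i\frac{\Delta_i(u)u_{iB}+u_i\dot u_{iB}}{1+\chi_iu_iu_{iB}}$$
is $O^*(\zeta)$ by (8). It has order 2 and size $\lesssim1$, so it is $O^*(\zeta)$ on $\mathrm{Box}(o)$. There the terms with $\Delta_i$ are negligible. The function $x/(1+\chi_ixu_{iB})$ has derivative at least $c$, so varying $u_i$ over $J_{io}$ gives $\dot u_{iB}=O^*(\zeta)$. ∎

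*Proof of Theorem 2.* The groups are good independently, each with probability at least $0.9$. By the assumption on $n$ and Hoeffding's inequality, more than half of them are good with probability at least $1-\delta$. Assume this. By Lemma 7, more than half of the outputs are within $O^*(\kappa)$ of the truth. Any two majorities intersect, so $u^{(0)}$ is also within $O^*(\kappa)$ of the truth, and it has the correct signs.

By Lemma 8 there is $1\le\Lambda\lesssim1$ with the following properties. The Jacobian at $u$ has least singular value at least $1/\Lambda$, and the Jacobian is $\Lambda$-Lipschitz on the ball of radius $r=1/(8\Lambda^2)$ around $u$. For large $C_1$, this ball contains $u^{(0)}$. Then $\|J^+\|\le2\Lambda$, and for $u^{(t)}$ in the ball,
$$\|u^{(t+1)}-u\|\le2\Lambda\cdot2\Lambda r\,\|u^{(t)}-u\|+2\Lambda\|\hat M-M\|=\tfrac12\|u^{(t)}-u\|+2\Lambda\|\hat M-M\|.$$
So the iterates stay in the ball, and their error is at most $2^{-t}+4\Lambda\|\hat M-M\|$. Since $|u_{i*}|\ge\gamma\sigma$, the formulas (2) multiply this error by at most $N^C$. This gives accuracy $\varepsilon$.

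All steps are linear algebra on matrices of polynomial size, apart from the matchings in Step 5, which are assignment problems. Singular vectors and eigenvectors are needed only to inverse-polynomial accuracy. The bound on the running time follows. ∎

The proof uses $*$ only as one more column. If independent background noise is added to the attributes, the entries $M_{AB}$ with $A\ne B$ in $U$ do not change. Without the column $*$, the algorithm then still finds $\chi_i$ and all $u_{iA}$, that is, the odds $m_{iA}/(1-m_{iA})$ up to one scale factor per topic. The missing factors account for the observation in [3] that models with background noise need third-order moments.

## 5 Concluding Remarks

We showed that pairwise statistics identify generic constant-lift models with $n\ge2k+1$ attributes. For regular smoothed models with about $k^3$ attributes, we showed how to recover the parameters in polynomial time. The information that fixes the rotation comes from the nonlinearity of the *or*.

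The guarantee is theoretical: the degree of the polynomial depends on $\gamma$, we have not tried to keep it small, and we have run no experiments. It would be interesting to close the gap between $2k+1$ and $k^3$ attributes. Our perturbation model allows random zeros but not an arbitrary prescribed pattern of zeros, and it remains open which patterns can be recovered from lifts. Dependent topics would require a new idea, since (1) then fails.

## Appendix

*Proof of Theorem 1.* If $n\le2k-1$, the $n(n+1)/2$ statistics are fewer than the $k(n+1)$ parameters. They are polynomials in the parameters, so their Jacobian has locally constant rank outside a null set. The constant rank theorem gives the curve.

For the main claim, consider complex $k\times d$ matrices $w$, whose columns we call vertices. Let
$$G_{AB}(w)=\prod_i(1+w_{iA}w_{iB})\qquad(A\ne B).$$
We call $w$ *generic* if its entries are algebraically independent over $\mathbb Q$.

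*Step 1: for $d\ge2k+1$, the Jacobian of $G$ generically has rank $kd$.* After scaling the rows, its column $(i,A)$ has the entry $w_{iB}/(1+w_{iA}w_{iB})$ in row $AB$, and zeros in the rows not containing $A$.

For $a\in\mathbb C^k$, let $y_i^a$ be the vector with entries $w_{iB}/(1+a_iw_{iB})$. For generic $a,a'$, the $2k$ functions $v_i/(1+a_iv_i)$ and $v_i/(1+a_i'v_i)$ of $v\in\mathbb C^k$ are linearly independent. So the vectors $y_i^a,y_i^{a'}$ are linearly independent on any $2k$ or more generic vertices. In particular, adding a generic vertex preserves full column rank, and it is enough to treat $d=2k+1$.

We use induction, starting from $k=0$, $d=1$. Take a generic $w$ with $k$ rows and $2k+1$ vertices. Add two vertices $E,E'$ with generic coordinates $a,a'$. Choose $x\in\mathbb C^{2k+1}$ outside the span of the $y_i^a$ and $y_i^{a'}$. Add a new row, numbered 0, that equals 1 at $E$ and $E'$ and equals $tx$ at the old vertices.

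In the Jacobian, replace column $(0,E')$ by the difference of columns $(0,E)$ and $(0,E')$ divided by $t$, and let $t\to0$. Consider a kernel vector $\xi$ of the limit matrix, and let $\eta$ be its coefficient on the replaced column. The rows of old pairs involve only the old columns, so $\xi$ vanishes on these by induction. The rows $AE$ and $AE'$ then read
$$\xi_{0A}+\sum_{i=1}^k\xi_{iE}\,y^a_{iA}+\eta x_A=0,\qquad\xi_{0A}+\sum_{i=1}^k\xi_{iE'}\,y^{a'}_{iA}-\eta x_A=0.$$
Subtracting shows that $\eta$ and all $\xi_{iE},\xi_{iE'}$ with $i\ge1$ vanish. Then $\xi_{0A}=0$, and row $EE'$ gives $\xi_{0E}=0$. The Jacobian is thus nonsingular for small $t\ne0$, which completes the induction.

By the Jacobian criterion, for generic $w$ and $d\ge2k+1$, the field generated by the $G_{AB}(w)$ has transcendence degree $kd$.

*Step 2: if $d\ge2k+2$, $w$ is generic and $G(w')=G(w)$, then the rows of $w'$ are those of $w$, up to order and signs.* By Step 1, $w'$ is generic too. Fix a vertex $A$, and let $a,a'$ be the columns of $w,w'$ at $A$. Let $\mathbb F\subset\mathbb C$ be the algebraic closure of the field generated by the $G_{BB'}$ with $B,B'\ne A$.

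By Step 1 for $d-1$ vertices, $\mathbb F$ contains all the other columns of $w$ and $w'$. The entries of $a$ are algebraically independent over $\mathbb F$, as are those of $a'$, and $a'$ is algebraic over $\mathbb F(a)$. We have
$$\prod_j(1+a_j'w_{jB}')=\prod_i(1+a_iw_{iB})\qquad(B\ne A).\tag{10}$$

We shall use the following count twice. Suppose that $b\ne\tilde b$ in $\mathbb C^k$ satisfy $\prod_j(1+b_jw'_{jB})=\prod_j(1+\tilde b_jw'_{jB})$ for all $B\ne A$. Then each of these $d-1$ columns of $w'$ satisfies a nonzero polynomial equation over $\mathbb Q(b,\tilde b)$. Together they have transcendence degree at most $(k-1)(d-1)$ over that field.

Every conjugate of $a'$ over $\mathbb F(a)$ also solves (10). If one differed from $a'$, the count would give $kd\le2k+(k-1)(d-1)$, that is, $d\le k+1$. So the $a_j'$ are rational functions of $a$ over $\mathbb F$.

They are in fact polynomials. Suppose that an irreducible polynomial $\pi\in\mathbb F[a]$ divides the denominator of some $a_j'$. Then $1+a_j'w'_{jB}$ has negative $\pi$-adic valuation for every $B\ne A$. For each other index $l$, the factor $1+a_l'w'_{lB}$ has positive valuation for at most one $B$, because the $w'_{lB}$ are distinct constants. Since $d-1>k-1$, some $B$ makes the left side of (10) have negative valuation. This is impossible, as the right side is a polynomial.

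Each $a_j'$ is nonconstant. By unique factorization in (10), after reordering the rows we have $a_i'=\alpha_i+\beta_ia_i$ with $\alpha_i,\beta_i\in\mathbb F$. Setting $a=0$ gives $\prod_i(1+\alpha_iw'_{iB})=1$ for all $B\ne A$. If $\alpha\ne0$, the count with $\tilde b=0$ gives $k(d-1)\le k+(k-1)(d-1)$, which is again false. So $\alpha=0$, and comparing linear terms in (10) yields
$$w'_{iA}=\beta_iw_{iA},\qquad w'_{iB}=w_{iB}/\beta_i\quad(B\ne A).$$

Repeat the argument at a second vertex. At least two further vertices remain, and no two rows of $w$ are proportional on them. So the ordering of the rows and the $\beta_i$ are the same as before. Now $w'_{iA}=w_{iA}/\beta_i$ as well, and hence $\beta_i=\pm1$.

*Step 3: the models.* Take $U^*$ as the set of vertices, so that $d=n+1\ge2k+2$. Choose complex square roots, and put
$$w_{iA}=\sqrt{\ell_i-1}\,\frac{m_{iA}}{1-m_{iA}},\qquad w_{i*}=\frac1{\sqrt{\ell_i-1}}.$$
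This matrix is generic. By the calculation in Proposition 2, the $G_{AB}(w)$ are rational functions of the pairwise statistics. So these statistics have transcendence degree $k(n+1)$.

A model with at most $k$ topics and the same statistics must therefore have exactly $k$ topics and algebraically independent parameters. Its matrix $w'$ is then defined, and $G(w')=G(w)$. By Step 2, $w'$ and $w$ agree up to the order and signs of the rows. The parameters satisfy $\ell_i=1+w_{i*}^{-2}$ and $m_{iA}/(1-m_{iA})=w_{i*}w_{iA}$, so they do not depend on these signs. ∎
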